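# The Mixing Time of the StochColor Process on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *StochColor* process repeatedly samples a node in proportion to its weighted degree. The node takes a uniform color from a set $C$ with probability $\beta$, and otherwise copies a neighbor. Pathak, Banerjee and Srivastava bounded the mixing time by $\tau\log(|V|/\epsilon)$, where $\tau=W/(\beta w_{\min})$, and $W$ and $w_{\min}$ are the sum and the minimum of the weighted degrees. Here the worst-case mixing time is determined up to an additive error of $8\tau(2+\log(|C|/\beta))$, for every undirected weighted graph without self-loops or isolated nodes, and all $|C|\ge2$, $\beta\in(0,1)$ and $\epsilon\le1/2$. It is the time at which the survival probabilities of one killed random walk reach Euclidean norm $\epsilon$. Neither $\log|C|$ nor $\log(1/\beta)$ can be removed from the error. For fixed $\beta$ and $|C|$, this gives a necessary and sufficient condition for cutoff in terms of the weighted degrees alone.

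*Key words and phrases.* Stochastic graph coloring, noisy voter model, mixing time, cutoff.

## 1. Introduction

*StochColor* (Pathak et al. 2010) partitions a graph by running a random coloring process to its steady state and then annealing it. The theoretical result behind the method, Lemma 1 of that paper, says that the process is within $\epsilon$ of its steady state after

$$t(\epsilon)\le\tau\log\frac{|V|}{\epsilon},\qquad \tau=\frac{W}{\beta w_{\min}},\tag{1.1}$$

steps. This bound uses very little information about the graph, and no lower bound accompanies it.

In this paper (1.1) is replaced by matching upper and lower bounds. An explicit time $t_*(\epsilon)$ is defined from one $|V|\times|V|$ matrix, and it is proved that

$$|t(\epsilon)-t_*(\epsilon)|\le 8\tau\Big(2+\log\frac{|C|}{\beta}\Big)\qquad\text{for all }\epsilon\le\tfrac12 .$$

No bound is assumed on the degrees, the weights or the growth of the graph. For fixed $\beta$, $|C|$ and $\epsilon$, it follows that (1.1) is asymptotically too large by a factor of at least two on every sequence of growing graphs, and by a factor of order $\log|V|$ on some. It also follows, for fixed $\beta$ and $|C|$, that convergence is abrupt (there is *cutoff*) exactly when $\sum_v e^{-aw_v/w_{\min}}\to\infty$ for every $a>0$.

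Section 2 reviews earlier results. Section 3 states and proves the theorem, Section 4 evaluates it on some families of graphs, and Section 5 lists open problems.

## 2. Related Work

The coloring process is a *noisy voter model* (Granovsky and Madras 1995) whose noise rate at each node is proportional to the weighted degree. The bound (1.1) was obtained by path coupling. For two colors and equal update rates, a coupling bound of logarithmic order is given in (Ramadas 2014).

Sharp results are known when all nodes have the same noise rate. For two colors and noise rate one, (Cox et al. 2016) proved the upper bound $\frac12\log|V|+O(1)$. They matched it from below when the copying rates are bounded and have an almost uniform stationary distribution. For a fixed number of colors and fixed noise, (Caddeo and Lubetzky 2025) located the cutoff from every initial state on graphs with subexponential growth of balls. These theorems cover the continuous-time version of the present process only when all weighted degrees are equal. Even in that case, Corollary 1 below goes beyond their worst-case statements, since it allows many colors without any growth condition.

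The closest result in form concerns another model. For reversible exclusion with reservoirs on any network, (Salez 2023) showed that mixing is governed by the Euclidean norm of the survival probabilities of a killed walk, and deduced a cutoff criterion. That statistic, and the linear test function in our lower bound, are taken from his paper. His upper bound uses a product steady state and negative dependence of the sites that remember the initial state. The coloring process has neither property in general.

Information percolation [(Lubetzky and Sly 2016), building on (Miller and Peres 2012)] hides backward histories that reach time zero among those that die. Our upper bound follows this principle. It also uses the observation of (Lubetzky and Sly 2013) that a short period of updates makes the relevant nodes sparse. Recently (Sly and Yang 2026) extended information percolation to high-temperature Potts dynamics on tori, and (Pedrotti and Salez 2026) bounded the mixing window of a general Markov process through a local Poincaré constant, without locating the window. The main additional difficulty here is that update rates may differ by arbitrarily large factors.

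## 3. Proposed Approach

Throughout, $G(V,E)$ is a finite undirected graph with weights $w_{uv}\ge0$, no self-loops and no isolated nodes. (Isolated nodes are never sampled and can be deleted.) Write $n=|V|$, $q=|C|\ge2$, $w_v=\sum_uw_{uv}$, $W=\sum_vw_v$ and $w_{\min}=\min_vw_v$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^V$. The sign $\le$ between vectors or matrices is entrywise, and $\preceq$ compares quadratic forms.

**3.1. The coloring process and its lineages.** Fix $\beta\in(0,1)$. From the coloring $x\in C^V$, one step samples a node $v$ with probability $J_v=w_v/W$ and gives it color $c$ with probability

$$\frac\beta q+(1-\beta)\sum_{u:\,x_u=c}\frac{w_{uv}}{w_v}.\tag{3.1}$$

Let $\pi$ be the steady state distribution. Let $d(t)$ be the largest total variation distance from $\pi$ after $t$ steps, over all initial colorings, and let $t(\epsilon)=\min\{t:d(t)\le\epsilon\}$. Define

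$$A_{uv}=(1-\beta)\frac{w_{uv}}W,\quad \kappa_v=\beta J_v,\quad D=\operatorname{diag}(J),\quad H=D-A,\quad Q=I-H.$$

In one step, $v$ copies $u$ with probability $A_{vu}$, and $v$ receives a fresh uniform color with probability $\kappa_v$. Note that $J_v\le1/2$ and $\tau=1/\min_v\kappa_v\ge n/\beta$.

The color of a node can be traced backward in time. The resulting *lineage* moves from $v$ to $u$ when $v$ copies $u$, and *dies* when it meets a fresh color. It has transition matrix $Q$, and lineages that meet merge. A node has the color drawn at the death of its lineage or, if the lineage survives, the initial color at its endpoint. Following all lineages until they die gives a sample from $\pi$. This is the standard duality for the model. The survival probabilities in discrete and continuous time are

$$z_t=Q^t\mathbf 1,\qquad y_t=e^{-tH}\mathbf 1 .$$

We have $H=L+\beta D$, where $L=(1-\beta)D-A$ is a graph Laplacian. Hence $\beta D\preceq H\preceq(2-\beta)D$, and the eigenvalues of $H$ lie in $[1/\tau,1)$. The least one satisfies $\lambda_1\le\langle\mathbf 1,H\mathbf 1\rangle/n=\beta/n$. It has a non-negative unit eigenvector, whose inner product with $\mathbf 1$ is at least one. Therefore

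$$\|z_{t+s}\|\le e^{-s/\tau}\|z_t\|,\qquad \|z_t\|\ge(1-\lambda_1)^t,\qquad \|y_t\|\ge e^{-\lambda_1t}.\tag{3.2}$$

The entries of $z_t$ and $y_t$ decrease in $t$ and are at most $e^{-t/\tau}$. The initial coloring is forgotten once all lineages are dead, so

$$d(t)\le\sum_vz_t(v)\le\sqrt n\,\|z_t\|\le ne^{-t/\tau}.\tag{3.3}$$

Up to rounding, this is (1.1).

Finally, let $X$ be the continuous-time walk with generator $-L$. It preserves counting measure, $e^{-rL}$ is a contraction for $\|\cdot\|$, and the Feynman–Kac formula gives $y_t(u)=\mathbb E_u\exp(-\int_0^t\kappa(X_r)\,dr)$.

**3.2. The mixing time of the coloring process.** Define

$$t_*(\epsilon)=\min\{t\in\mathbb N:\|Q^t\mathbf 1\|\le\epsilon\}.$$

**Theorem 1.** For every graph as above, all $q\ge2$ and all $\beta,\epsilon\in(0,1)$,

$$t_*(\epsilon)-\tau\Big(7+\log\frac1{\beta\sqrt{1-\epsilon}}\Big)\ \le\ t(\epsilon)\ \le\ t_*(\epsilon)+8\tau\Big(2+\log\frac q\beta\Big).$$

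The upper bound amounts to removing the factor $\sqrt n$ from (3.3). Lemma 1 rewrites the influence of the initial colors as a sum of orthogonal terms, each attached to a fresh color. Lemma 2 bounds their second moments by the survival probabilities of a walk with slightly weakened killing. Lemma 3 shows that the weakening costs only a time shift, and Lemma 4 returns to discrete time. The lower bound is Lemma 5.

**3.3. The upper bound.** Fix a real $t>0$, and let the steps occur at the points of a rate-one Poisson process on $[0,t]$. Time $t-r$ is called *depth* $r$. Start a lineage from every node at depth $0$, and let $O_r$ be the set of nodes occupied by live lineages at depth $r$.

The *history* $h$ lists the moves and deaths of the lineages with their depths, but without colors. Its density, for Lebesgue measure on the ordered depths and counting measure on the labels, is

$$p(h)=\prod_{\text{moves }v\to u}A_{vu}\prod_{\text{deaths at }v}\kappa_v\ \exp\Big(-\int_0^tJ(O_r)\,dr\Big),\tag{3.4}$$

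where $J(O)=\sum_{v\in O}J_v$. Given $h$, the colors $\chi_e$ of the deaths $e$ are independent and uniform.

Fix $f:C^V\to[0,1]$ and a measurable weight $\rho(h)\in[0,1]$. Let $F(h,\chi,x)$ be the value of $f$ at the final coloring when the initial coloring is $x$, and put

$$\Psi(x)=\mathbb E[\rho(h)F(h,\chi,x)].$$

The weight will be used in Lemma 4 to fix the number of steps. For a coloring $x$, colors $a\ne b$ and a set $U\subseteq V$, put

$$\Delta=\sum_{v\in U}\big(\Psi(x^{v,a})-\Psi(x^{v,b})\big),$$

where $x^{v,a}$ is $x$ with node $v$ recolored $a$.

Define non-negative matrices $B_v$ by

$$(B_v\phi)(u)=\frac{qA_{uv}}{\kappa_v}\big(\phi(u)+\phi(v)\big).$$

Let $\Pi\subset(0,t)\times V$ be a finite set, and let $(r_1,v_1),\dots,(r_k,v_k)$ be its points deeper than $r$, with $r_1<\dots<r_k$. Set

$$Y_r[\Pi]=e^{-(r_1-r)H}(I+B_{v_1})e^{-(r_2-r_1)H}\cdots(I+B_{v_k})e^{-(t-r_k)H}\mathbf 1.\tag{3.5}$$

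For $k=0$ this means $y_{t-r}$. We write simply $Y_r$ when $\Pi$ is a Poisson process with intensity $\kappa_ve^{-\ell/\tau}d\ell$ at node $v$ and depth $\ell$.

**Lemma 1.** If $r_0\ge0$ and $t\ge r_0+\tau$, then

$$\Delta^2\le\frac{2q}{\tau^2}\int_{r_0}^{r_0+\tau}e^{-r/\tau}\sum_u\frac{\mathbb E[Y_r(u)^2]}{\kappa_u}\,dr.$$

*Proof. Step 1: telescoping.* Fix $h$, $\chi$ and a depth $r$ at which no event occurs. The final coloring depends on $x$ only through the colors held at depth $r$ by the nodes of $O_r$. Changing $x_v$ from $b$ to $a$ changes these colors on the set $O_r^v$ of nodes whose lineages survive and end at $v$.

The merges deeper than $r$ make $O_r^v$ the leaves of a binary tree. Order the leaves so that, at each merge, the group that stays precedes the group that moves. Change their colors from $b$ to $a$ one at a time in this order. This writes

$$\sum_{v\in U}\big(F(h,\chi,x^{v,a})-F(h,\chi,x^{v,b})\big)$$

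as a sum of increments, one for each $u\in O_r$ whose lineage survives and ends in $U$. Call that lineage, on the depths $[r,t]$, the *spine* $\gamma$. In the increment for $u$, every group onto which the spine moves has color $a$, and every group that moves onto the spine has color $b$.

*Step 2: removing the spine.* From $(h,r,u)$ construct $h'$ as follows.

- Insert a death $e=(r,u)$.
- Replace each move of the spine onto an occupied node $v$ by a death at $v$ at the same depth, and mark it $a$.
- Replace each move from a node $v$ onto the spine by a death at $v$ at the same depth, and mark it $b$.
- Delete the remaining moves of the spine, which are called *free*.

Then $h'$ is a history. Its occupied set at depth $\ell$ is $O_\ell$ for $\ell<r$, and $O_\ell\setminus\{\gamma_\ell\}$ for $\ell\ge r$. Color each marked death by its mark and keep the colors of the old deaths. The increment for $u$ then equals $F(h',\cdot,x)$ with $e$ colored $a$, minus the same quantity with $e$ colored $b$.

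The triple $(h,r,u)$ can be recovered from $h'$, $e$, the marks and $\gamma$. This change of variables preserves Lebesgue measure, because $r$ and the event depths of $h$ are only relabeled as the event depths of $h'$ and the depths of the free moves. By (3.4) and the symmetry of $A$,

$$p(h)=\frac{p(h')}{\kappa_u}\prod_{(\ell,v)\text{ marked}}\frac{A_{\gamma_{\ell-},v}}{\kappa_v}\ \prod_{\text{free }u'\to u''}A_{u'u''}\ \exp\Big(-\int_r^tJ_{\gamma_\ell}\,d\ell\Big).\tag{3.6}$$

Prescribing the color of a death is the same as drawing it uniformly and multiplying by $q$ times the indicator of the prescribed color. Average over $r\in[r_0,r_0+\tau]$, change variables, and rename $h'$ as $h$. The result is

$$\Delta=\frac1\tau\,\mathbb E\Big[F(h,\chi,x)\sum_{e=(r,u)}\frac q{\kappa_u}\big(1_{\chi_e=a}-1_{\chi_e=b}\big)K_e\Big],\tag{3.7}$$

where the sum is over the deaths with depth in $[r_0,r_0+\tau]$. Here $K_e$ is an integral over all markings and spines that can produce $(h,e)$. Its integrand is the product of the last three factors in (3.6), the weight $\rho$ of the recovered history, and $q\,1_{\{\text{color}=\text{mark}\}}$ for each marked death. In particular, $K_e$ depends only on $h$ and on the colors of deaths *deeper* than $e$.

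Drop $\rho$, the color indicators and the restrictions on where the spine may go. Integrating over the free moves between consecutive deaths gives the usual path expansion of $e^{-\ell H}$. A death at $v$ is either unmarked, marked $b$ (the spine stays), or marked $a$ (the spine jumps to $v$). These are the three terms of $I+B_v$. So, if $\mathcal D$ is the set of deaths of $h$,

$$0\le K_e\le Y_r[\mathcal D](u).$$

*Step 3: orthogonality.* Distinct terms of the sum in (3.7) are orthogonal. Indeed, in the product of two terms, the color of the shallower death $e$ occurs only in the mean-zero factor $1_{\chi_e=a}-1_{\chi_e=b}$. This factor has second moment $2/q$. Since $|F|\le1$, Cauchy–Schwarz gives

$$\Delta^2\le\frac{2q}{\tau^2}\,\mathbb E\sum_{e=(r,u)}\frac{Y_r[\mathcal D](u)^2}{\kappa_u^2}.\tag{3.8}$$

*Step 4: comparison with a Poisson process.* Construct the lineages from $n$ independent killed walks, one from each node, by discarding the walk with the larger label whenever two undiscarded walks meet. Then $\mathcal D$ is a subset of the deaths of the independent walks. By the symmetry of $H$, these deaths have total intensity

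$$\kappa_v\sum_ue^{-\ell H}(u,v)=\kappa_vy_\ell(v)\le\kappa_ve^{-\ell/\tau}.$$

Each walk dies at most once. Hence the $k$-th factorial moment measure of $\mathcal D$ is at most the $k$-fold product of this intensity bound, which is the $k$-th factorial moment measure of the Poisson process.

On expanding (3.5) and its square, the sum in (3.8) becomes a sum over the finite subsets of $\mathcal D$ of a fixed non-negative function of the subset. Its expectation therefore cannot decrease when $\mathcal D$ is replaced by the Poisson process. For a Poisson process $\Pi$ of intensity $\nu$ and $g\ge0$, the Mecke formula (Last and Penrose 2017) states that $\mathbb E\sum_{e\in\Pi}g(e,\Pi\setminus\{e\})=\int\mathbb Eg(e,\Pi)\,\nu(de)$. Applying it completes the proof. **Q.E.D.**

For $\theta\in[0,1]$ define the survival probabilities with weakened killing,

$$y_t^\theta(u)=\mathbb E_u\exp\Big(-\int_0^t(1-\theta e^{-r/\tau})\kappa(X_r)\,dr\Big).$$

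**Lemma 2.** Let $\theta_r=2q^2\beta^{-2}e^{-r/\tau}$. If $r\le t$ and $\theta_r\le1/2$, then

$$\sum_u\frac{\mathbb E[Y_r(u)^2]}{\kappa_u}\le\frac{4\tau}{\beta^2}\,\|y^{\theta_r}_{t-r}\|^2.$$

*Proof.* For $\ell\in[r,t]$ let $H_\ell=H-\beta\theta_\ell D$. This matrix has non-positive off-diagonal entries and $H_\ell\succeq\beta D/2\succeq I/(2\tau)$, so $H_\ell^{-1}\ge0$. Fix $u$, and define row vectors $\eta_\ell\ge0$ by

$$\eta_r=J_u\delta_u^{\mathsf T}H_r^{-1},\qquad \partial_\ell\eta_\ell=-\eta_\ell H_\ell .$$

The $u$-th coordinate of the identity $\eta_rH_r=J_u\delta_u^{\mathsf T}$ shows that $\eta_r(u)\ge1$.

The vector $\psi_\ell=\eta_\ell H_\ell$ is non-negative at $\ell=r$. It solves $\partial_\ell\psi_\ell=-\psi_\ell H_\ell+\eta_\ell\,\partial_\ell H_\ell$, and $\partial_\ell H_\ell\ge0$. So it stays non-negative, which gives

$$\eta_\ell A\le\eta_\ell D.\tag{3.9}$$

Consider the scalar $Z_\ell=\eta_\ell Y_\ell$ as $\ell$ *decreases* from $t$ to $r$, and drop the index $\ell$. Between Poisson points $\partial_\ell Y=HY$, so $Z$ falls at rate $\beta\theta_\ell\,\eta DY$. At a point $(\ell,v)$ it rises by $j_v=\eta B_vY$. By (3.9),

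$$j_v\le\frac q{\kappa_v}\Big(\sum_{u'\ne v}\eta(u')A_{u'v}Y(u')+J_v\eta(v)Y(v)\Big).$$

Since $A_{u'v}\le J_v$ and $\sum_vA_{u'v}\le J_{u'}$, it follows that

$$j_v\le\frac q\beta Z,\qquad \sum_v\kappa_vj_v\le2q\,\eta DY.$$

As $q/\beta\ge2$, the drift of $Z^2$ in the direction of decreasing $\ell$ is

$$-2\beta\theta_\ell Z\,\eta DY+e^{-\ell/\tau}\sum_v\kappa_vj_v(2Z+j_v)\le\Big(-2\beta\theta_\ell+\frac{4q^2}\beta e^{-\ell/\tau}\Big)Z\,\eta DY=0.$$

All moments are finite, because $Z\le Z_t(1+q/\beta)^{|\Pi|}$. Hence $\mathbb E[Y_r(u)^2]\le\mathbb E[Z_r^2]\le Z_t^2$.

Write $\tilde y=y_{t-r}^{\theta_r}$. The Feynman–Kac formula gives $Z_t=\eta_t\mathbf 1=\eta_r\tilde y=J_u(H_r^{-1}\tilde y)(u)$. Summing over $u$,

$$\sum_u\frac{\mathbb E[Y_r(u)^2]}{\kappa_u}\le\frac1\beta\langle H_r^{-1}\tilde y,DH_r^{-1}\tilde y\rangle\le\frac2{\beta^2}\langle\tilde y,H_r^{-1}\tilde y\rangle\le\frac{4\tau}{\beta^2}\|\tilde y\|^2.$$

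**Q.E.D.**

The ratio $\max\kappa/\min\kappa$ is unrestricted, so $y_t^\theta$ cannot be compared with $y_t$ path by path. The next proof groups paths by the slowest node they visit.

**Lemma 3.** If $0<\theta\le\beta^2/18$ and $t\ge\tau$, then $\|y_t^\theta\|\le2\|y_{t-\tau}\|$.

*Proof.* For $j\ge0$ let $m_j=2^j/\tau$, and let $\mathcal E_j$ be the event that $\min_{r\le t}\kappa(X_r)\in[m_j,2m_j)$. These events partition the path space. For $k\ge1$ put

$$I_k=\int_{\min(k\tau,t)}^t\kappa(X_r)\,dr,\qquad a_{jk}(u)=\mathbb E_u[e^{-I_k};\mathcal E_j].$$

Let $\alpha_1=1-\theta/2$ and $\alpha_k=\theta2^{-k}$ for $k\ge2$. These weights sum to one, and $\alpha_1+\dots+\alpha_k=1-\theta2^{-k}\le1-\theta e^{-r/\tau}$ whenever $r\ge k\tau$. On $\mathcal E_j$, treating $[0,\tau]$ separately,

$$\int_0^t(1-\theta e^{-r/\tau})\kappa(X_r)\,dr\ge2^{j-1}+\sum_k\alpha_kI_k.$$

Hölder's inequality, applied first to the expectation and then to the sum over nodes, gives

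$$\|y_t^\theta\|\le\sum_{j\ge0}e^{-2^{j-1}}\prod_k\|a_{jk}\|^{\alpha_k}.\tag{3.10}$$

For $k=1$ we have $\|a_{j1}\|\le\|e^{-\tau L}y_{t-\tau}\|\le\|y_{t-\tau}\|$.

For $k\ge2$ put $\ell=\min(k\tau,t)$ and $M=3m_j/\beta$. Let $\sigma$ be the first time $r\ge\ell$ with $\kappa(X_r)\le M$. A node $v$ with $\kappa_v\le M$ satisfies $y_r(v)\le e^{M\ell/\beta}y_{r+\ell}(v)$ for all $r$, because $e^{-\ell H}(v,v)\ge e^{-J_v\ell}$. The strong Markov property at $\sigma$ thus gives

$$\mathbb E_u[e^{-I_k};\sigma\le t]\le e^{M\ell/\beta}\,\mathbb E_u\exp\Big(-\int_\ell^{t+\ell}\kappa(X_r)\,dr\Big)=e^{M\ell/\beta}(e^{-\ell L}y_t)(u).$$

The rest of $a_{jk}(u)$ is at most $e^{-M(t-\ell)}\mathbb P_u(\mathcal E_j)$.

On $\mathcal E_j$ the walk starts in, or jumps into, the set $S=\{v:\kappa_v<2m_j\}$. Counting measure is stationary, so

$$\sum_u\mathbb P_u(\mathcal E_j)^2\le\sum_u\mathbb P_u(\mathcal E_j)\le|S|+t\sum_{v\in S}J_v\le|S|e^{2m_jt/\beta}.$$

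Also $\|y_t\|^2\ge\sum_{v\in S}e^{-2J_vt}\ge|S|e^{-4m_jt/\beta}$. Together these show that the vector $(\mathbb P_u(\mathcal E_j))_u$ has norm at most $e^{Mt}\|y_t\|$. Consequently,

$$\|a_{jk}\|\le(e^{M\ell/\beta}+e^{M\ell})\|y_t\|\le2\exp(3k2^j/\beta^2)\|y_{t-\tau}\|.$$

Since $\sum_{k\ge2}k\alpha_k=3\theta/2\le\beta^2/12$, (3.10) yields

$$\|y_t^\theta\|\le2^{1/36}\sum_{j\ge0}e^{-2^j/4}\,\|y_{t-\tau}\|\le2\|y_{t-\tau}\|,$$

the series being less than $1.91$. **Q.E.D.**

**Lemma 4.** Let $s=\lceil\tau\log(36e^2q^2/\beta^4)\rceil$. For every integer $k\ge0$,

$$d(k+2s)\le20\sqrt q\,\|z_k\|.$$

*Proof.* For $n\le7$ this follows from (3.3), so assume $n\ge8$.

*Step 1: continuous time.* Let $t\ge s$, and take $r_0=\tau\log(36q^2/\beta^4)$. Then $\theta_{r_0}=\beta^2/18$ and $s\ge r_0+2\tau$. Lemmas 1–3 give

$$\Delta^2\le\frac{32q}{\beta^2}e^{-r_0/\tau}\|y_{t-s}\|^2\le\frac1q\|y_{t-s}\|^2.$$

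Fix a coloring $x$ and a color $b$. Let $x^{(\alpha)}$ have independent coordinates, equal to $x_v$ with probability $\alpha$ and to $b$ otherwise. The derivative of $\mathbb E\Psi(x^{(\alpha)})$ in $\alpha$ is the expectation of a sum of $q-1$ quantities of the form $\Delta$, one for each $a\ne b$, with $U=\{v:x_v=a\}$. Integrating over $\alpha\in[0,1]$ compares $x$ with the constant coloring $b$. Hence, for all $x,x'$,

$$|\Psi(x)-\Psi(x')|\le2\sqrt q\,\|y_{t-s}\|.\tag{3.11}$$

*Step 2: fixing the number of steps.* Let $N=k+2s$ and $t=N/(1-\lambda_1)$. Write $P_\Lambda(i)$ for the mass at $i$ of the Poisson distribution with mean $\Lambda$, and recall that $P_\Lambda(i)\le\Lambda^{-1/2}$.

Given $(h,\chi)$, the number of steps at unoccupied nodes is Poisson with mean $\Lambda=t-\int_0^tJ(O_r)\,dr$. If $|h|$ is the number of events of $h$, the expectation of $f$ after exactly $N$ steps from $x$ is therefore

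$$\frac{\mathbb E[P_\Lambda(N-|h|)F(h,\chi,x)]}{P_t(N)}.$$

On $\{\Lambda\ge t/2\}$, apply (3.11) with $\rho=\sqrt{t/2}\,P_\Lambda(N-|h|)1_{\Lambda\ge t/2}$.

For the complement, note that deaths occur at rate $\beta J(O_r)$. If $n_r\le n$ is their number up to depth $r$, then $2^{-n_r}\exp(\frac\beta2\int_0^rJ(O_\ell)\,d\ell)$ is a martingale of mean one. So $\mathbb P(\Lambda<t/2)\le2^ne^{-\beta t/4}$.

From $t\ge2s$ and $\tau\ge n/\beta$ we get $\beta t\ge13.9\,n+8n\log(1/\beta)$. For $n\ge8$ this implies $2^n\sqrt{8/\beta}\le e^{\beta t/16}$. Also $\sqrt t\le\sqrt{8/\beta}\,e^{\beta t/16}$ and $\lambda_1\le\beta/8$. Thus

$$\sqrt t\;\mathbb P(\Lambda<t/2)\le e^{-\beta t/8}\le e^{-\lambda_1t}\le\|y_{t-s}\|.$$

The inequality $N!\le e\sqrt N(N/e)^N$ gives $1/P_t(N)\le e\sqrt t\,(1-\lambda_1)^Ne^{\lambda_1t}$. Take the supremum over $f,x,x'$, and use $e(2\sqrt{2q}+1)\le10\sqrt q$, to obtain

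$$d(N)\le10\sqrt q\,(1-\lambda_1)^Ne^{\lambda_1t}\|y_{t-s}\|.\tag{3.12}$$

*Step 3: from $y$ to $z$.* For an eigenvalue $\lambda$ of $H$, define $\mu\in[0,1)$ by $1-\lambda=(1-\lambda_1)(1-\mu)$. Then $(\lambda-\lambda_1)t=\mu N$ and $\lambda\le\lambda_1+\mu$, so

$$(1-\lambda_1)^Ne^{\lambda_1t}e^{-\lambda(t-s)}\le(1-\lambda_1)^ke^{-\mu(k+s)}.$$

If $\mu(k+s)\ge\log n$, the last exponential is at most $1/n$. Otherwise $\mu\le1/2$ and $\mu k\le s$, because $s\ge2\log n$. In that case $(1-\mu)^k\ge e^{-\mu k-\mu^2k}\ge e^{-\mu(k+s)}$.

In both cases the right side is at most $(1-\lambda)^k+(1-\lambda_1)^k/n$. Expanding $\mathbf 1$ in an orthonormal eigenbasis and using (3.2),

$$(1-\lambda_1)^Ne^{\lambda_1t}\|y_{t-s}\|\le\|z_k\|+(1-\lambda_1)^k/\sqrt n\le2\|z_k\|.$$

With (3.12) this proves the lemma. **Q.E.D.**

**3.4. The lower bound.** Time is discrete from now on.

**Lemma 5.** If $d(t)\le\epsilon<1$, then $\|z_t\|\le\dfrac{310\,\epsilon}{\beta\sqrt{1-\epsilon}}$.

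*Proof.* Put $m=\|z_t\|$ and $g=z_t/m$. For two distinct colors $c_1,c_2$ define

$$\Phi(x)=\sum_vg(v)(1_{x_v=c_1}-1_{x_v=c_2}).$$

Let $\xi_t(v)$ indicate that the lineage of $v$ from time $t$ survives to time $0$, and let $R=\langle g,\xi_t\rangle$. Then $\mathbb ER=m$. Run the process from the constant colorings $c_1$ and $c_2$ with the same updates. The values of $\Phi$ at time $t$ are $Z+R$ and $Z-R$, where $Z$ is the contribution of the dead lineages. Given the updates without their colors, $Z$ has mean zero.

*Step 1: the variance of $R$.* We claim that for all $i\ge0$ and $\phi\in\mathbb R^V$,

$$\operatorname{Var}\langle\phi,\xi_i\rangle\le\frac4\beta\langle\phi^2,z_i\rangle.\tag{3.13}$$

This is clear for $i=0$. The process $\xi_i$ is a Markov chain with $\mathbb E[\xi_{i+1}\mid\xi_i]=Q\xi_i$, and at most one coordinate changes per step. Coordinate $v$ changes with probability at most $J_vz_i(v)+(Az_i)(v)\le2J_vz_i(v)$, since $Hz_i=z_i-z_{i+1}\ge0$. Hence

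$$\operatorname{Var}\langle\phi,\xi_{i+1}\rangle\le\operatorname{Var}\langle Q\phi,\xi_i\rangle+2\sum_vJ_v\phi(v)^2z_i(v).$$

Cauchy–Schwarz and $Q_{vv}\ge1/2$ give

$$(Q\phi)(v)^2\le(1-\kappa_v)(Q\phi^2)(v)\le(Q\phi^2)(v)-\tfrac12\kappa_v\phi(v)^2.$$

As $Q$ is symmetric, (3.13) follows by induction. In particular $\operatorname{Var}R\le\frac4\beta\min(1,m)$.

*Step 2: moments involving $Z$.* Let $\Sigma(v,v')$ be the probability that the lineages of $v$ and $v'$, followed without a time limit, merge before either dies, with $\Sigma(v,v)=1$. Conditioning on one step shows that $H\Sigma+\Sigma H$ vanishes off the diagonal. Its diagonal entries are at most $2J_v$.

Since $H\mathbf 1=\beta J\ge0$, we get $H\Sigma\mathbf 1\le2J=\frac2\beta H\mathbf 1$. As $H^{-1}\ge0$, the row sums of $\Sigma$ are at most $2/\beta$, so $\langle g,\Sigma g\rangle\le2/\beta$. Different deaths have independent colors. Therefore $\mathbb EZ^2\le2/\beta$, and under $\pi$ the statistic $\Phi$ has mean zero and variance at most $2/\beta$.

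We also need

$$\mathbb E[RZ^2]\le2m/\beta.\tag{3.14}$$

Consider the event that the lineage of $u$ survives $t$ steps while those of $v,v'$ end in the same death within $t$ steps. It suffices to show that its probability is at most $z_t(u)\Sigma(v,v')$. This is immediate unless $u,v,v'$ are distinct.

In that case let $u_i,v_i,v_i'$ be the three lineages after $i$ backward steps. Stop at the first merge among them, the first death, or $i=t$. Only one of them can be updated in a step, so $z_{t-i}(u_i)\Sigma(v_i,v'_i)$, set to zero at a death, is a martingale up to the stopping time. The event requires the stop to be a merge of $v_i$ and $v_i'$. At such a stop the martingale equals the conditional probability that the lineage of $u$ survives. Optional stopping gives the required bound.

*Step 3: two tests.* The variables $Z$ and $R$ are uncorrelated, so $\operatorname{Var}(Z+R)\le6/\beta$. Chebyshev's inequality for the event $\{\Phi>m/2\}$ gives $d(t)\ge1-32/(\beta m^2)$. Hence

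$$\beta m\le\sqrt{32/(1-\epsilon)}.\tag{3.15}$$

Next let $M=4(m+4/\beta)$, and let $\psi$ truncate a real number to $[-2M,2M]$. We have $R\ge0$ and $\mathbb ER^2\le mM/4$. With (3.14),

$$\mathbb E[\psi(Z+R)-\psi(Z-R)]\ge2\,\mathbb E[R;\,R\le M,\,|Z|\le M]\ge2\Big(m-\frac{\mathbb ER^2}M-\frac{\mathbb E[RZ^2]}{M^2}\Big)\ge m.$$

The left side is at most $4M\cdot2d(t)$. Thus $m\le\frac\epsilon\beta(32\beta m+128)$, and (3.15) finishes the proof. **Q.E.D.**

*Proof of Theorem 1.* Lemmas 4 and 5, together with (3.2), give

$$t(\epsilon)\le t_*(\epsilon)+\lceil\tau\log(20\sqrt q)\rceil+2s,\qquad t_*(\epsilon)\le t(\epsilon)+\Big\lceil\tau\log\frac{310}{\beta\sqrt{1-\epsilon}}\Big\rceil.$$

Since $\tau\ge2$, each rounding costs at most $\tau/2$. The first error is then at most $\tau(16+\frac92\log q+8\log\frac1\beta)$. For the second, $\log310+\frac12<7$. **Q.E.D.**

**3.5. Reading cutoff from the weighted degrees.** The degrees control $\|z_t\|$ from both sides:

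$$\sum_ve^{-4J_vt}\le\|z_t\|^2\le\sum_ve^{-2\beta J_vt}.\tag{3.16}$$

The first inequality holds because $z_t(v)\ge(1-J_v)^t\ge e^{-2J_vt}$. For the second, with $t>0$, Jensen's inequality and the stationarity of counting measure give

$$\|z_t\|^2\le\|y_t\|^2=\sum_uy_{2t}(u)\le\frac1{2t}\int_0^{2t}\sum_u\mathbb E_ue^{-2t\kappa(X_r)}\,dr=\sum_ve^{-2t\kappa_v}.$$

**Corollary 1.** Under the assumptions of Theorem 1,

$$t(\epsilon)\le\tau\Big(\frac12\log n+\log\frac1\epsilon+8\log\frac q\beta+17\Big).$$

If all weighted degrees are equal, then $t(\epsilon)=\frac n{2\beta}\log n+O_\epsilon\big(\frac n\beta\log\frac q\beta\big)$.

*Proof.* By (3.2), $t_*(\epsilon)\le\tau\log(\sqrt n/\epsilon)+1$. For equal degrees, $\tau=n/\beta$ and $z_t=(1-1/\tau)^t\mathbf 1$, so also $t_*(\epsilon)\ge(\tau-1)\log(\sqrt n/\epsilon)$. Apply Theorem 1. **Q.E.D.**

A sequence of graphs has *cutoff* if $t(\epsilon)/t(1/4)\to1$ for every $\epsilon\in(0,1)$.

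**Corollary 2.** Fix $\beta$ and $q$. Along any sequence of graphs as above, $t(\epsilon)=t_*(1/4)+O_{\beta,q,\epsilon}(\tau)$, and the following are equivalent:

(i) there is cutoff;

(ii) $t(1/4)/\tau\to\infty$;

(iii) $N_G(a):=\sum_ve^{-aw_v/w_{\min}}\to\infty$ for every $a>0$.

*Proof.* By (3.2), $t_*(\epsilon)=t_*(1/4)+O_\epsilon(\tau)$. Theorem 1 then gives the first assertion, and so (ii) implies (i).

By (3.16), $t_*(\epsilon)\ge\frac{\beta\tau}2\log\frac1\epsilon$. Under (i), Theorem 1 therefore gives $\liminf t(1/4)/\tau\ge\frac\beta2\log\frac1\epsilon-8-\log\frac1\beta$ for every $\epsilon\le1/2$. This proves (ii).

Condition (ii) is equivalent to $t_*(1/4)/\tau\to\infty$. This follows from (iii), since $\|z_{\lfloor a\tau\rfloor}\|^2\ge N_G(4a/\beta)$ for every $a$. Conversely, suppose $N_G(a)$ is bounded along a subsequence. Then so is $\|z_{\lceil a\tau/2\rceil}\|^2\le N_G(a)$, and (3.2) gives $t_*(1/4)=O(\tau)$ along it. **Q.E.D.**

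**3.6. Parameter Settings.** All parameters in Theorem 1 may vary with the graph. Their effects on the error are as follows.

3.6.1. *Parameter $\epsilon$.* For $\epsilon\le1/2$ the error is at most $8\tau(2+\log(q/\beta))$, however small $\epsilon$ is.

3.6.2. *Parameter $\beta$.* A term of order $\tau\log(1/\beta)$ is necessary. Take the complete graph with unit weights, $q=2$ and $\beta=1/n$, so that $\tau=n^2$. When $k\ge2$ lineages remain, their number drops in one step with probability at least $k(k-1)/(n(n-1))$. The last lineage dies after a mean time $\tau$. So all are dead after a mean time of at most $2\tau$, and $t(1/4)\le8\tau$. However, $t_*(1/4)\ge\frac{\tau-1}2\log(1/\beta)$.

3.6.3. *Number of Colors: $|C|$.* A term of order $\tau\log q$ is also necessary. Take a regular graph with unit weights and $n\ge5$, let $\beta=1/2$ and $q=n^2$, and start from the constant coloring $c_1$. The number of nodes with surviving lineages has mean $\nu=n(1-1/\tau)^t$ and, by (3.13), variance at most $8\nu$. Under $\pi$ the color $c_1$ appears with probability at most $1/n$. Thus $d(t)\ge1-8/\nu-1/n>1/4$ while $\nu\ge16$. It follows that $t(1/4)-t_*(1/4)\ge\frac\tau4\log q-O(\tau)$.

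## 4. Examples

**4.1. Methodology.** Theorem 1 is compared with (1.1) on four families with unit weights, for fixed $\beta,q,\epsilon$ and $n\to\infty$. Regular graphs are covered by Corollary 1. For a clique with one pendant node, $N_G(1)$ is bounded, so the proof of Corollary 2 gives $t(\epsilon)=O(\tau)$.

Now take a bipartite graph whose two sides have constant degrees $d_1<d_2$. Let $\mu\in(\beta d_1,d_1)$ be the smaller root of

$$(d_1-\mu)(d_2-\mu)=(1-\beta)^2d_1d_2.$$

The vector equal to $1$ on the first side and to $(d_1-\mu)/((1-\beta)d_1)\in(0,1)$ on the second is a positive eigenvector of $H$, with eigenvalue $\lambda_1=\mu/W$. The first side has at least $n/2$ nodes. Hence $\sqrt{n/2}\le\|z_t\|/(1-\lambda_1)^t\le\sqrt n$, and $t(\epsilon)=\frac W{2\mu}\log n+O(\tau)$. The star is the case $d_1=1$, $d_2=n-1$, where $\mu\to\beta(2-\beta)$.

| Graph | $\lim t(\epsilon)/(\tau\log n)$ | Cutoff |
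|---|---|---|
| Regular, of any degree | $1/2$ | yes |
| Bipartite, fixed degrees $d_1<d_2$ | $\beta d_1/(2\mu)$ | yes |
| Star | $1/(4-2\beta)$ | yes |
| Clique with a pendant node | $0$ | no |

Table 1. Exact leading constants. The bound (1.1) gives the constant $1$ in every row.

4.1.1. *Observations.*

- The constant $1/2$ in Corollary 1 is attained, so it is the best constant valid for all graphs.
- The degrees decide whether cutoff occurs, but not when. A disjoint union of a $d_1$-regular and a $d_2$-regular graph, with the degree sequence of the second row, has $\|z_t\|\ge\sqrt{n/2}\,(1-1/\tau)^t$. Its constant is $1/2$, which exceeds $\beta d_1/(2\mu)$.

## 5. Conclusions and future directions

With nodes sampled in proportion to weighted degree, the worst-case mixing time of the coloring process is given by one killed random walk, up to $O(\tau\log(|C|/\beta))$ steps when $\epsilon\le1/2$. The numerical constants have not been optimized, and on graphs of moderate size the elementary bound (3.3) can still be the smaller one.

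Three questions remain. The first is the exact leading constant when $|C|$ or $1/\beta$ grows like a power of $|V|$, where the error in Theorem 1 is no longer of lower order. The second is the shape of $d(t)$ inside the cutoff window. The third concerns the implemented *StochColor* algorithm, which sweeps through the nodes and then anneals. Neither of those phases is covered by the present analysis.

## References

P. Caddeo and E. Lubetzky. *The noisy voter model with general initial conditions.* arXiv:2507.16188, 2025.

J. T. Cox, Y. Peres and J. E. Steif. *Cutoff for the noisy voter model.* Annals of Applied Probability, vol. 26(2), pp. 917–932, 2016.

B. L. Granovsky and N. Madras. *The noisy voter model.* Stochastic Processes and their Applications, vol. 55, pp. 23–43, 1995.

G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

E. Lubetzky and A. Sly. *Cutoff for the Ising model on the lattice.* Inventiones Mathematicae, vol. 191, pp. 719–755, 2013.

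E. Lubetzky and A. Sly. *Information percolation and cutoff for the stochastic Ising model.* Journal of the American Mathematical Society, vol. 29, pp. 729–774, 2016.

J. Miller and Y. Peres. *Uniformity of the uncovered set of random walk and cutoff for lamplighter chains.* Annals of Probability, vol. 40, pp. 535–577, 2012.

N. Pathak, A. Banerjee and J. Srivastava. *StochColor: Stochastic Coloring based Graph Partitioning.* Technical Report 10-011, University of Minnesota, 2010.

F. Pedrotti and J. Salez. *The local product condition implies cutoff.* arXiv:2607.05345, 2026.

H. Ramadas. *Mixing of the noisy voter model.* Electronic Communications in Probability, vol. 19, no. 17, 2014.

J. Salez. *Universality of cutoff for exclusion with reservoirs.* Annals of Probability, vol. 51, 2023. arXiv:2201.03463.

A. Sly and S. Yang. *Information percolation and cutoff for Potts Glauber dynamics.* arXiv:2608.26259, 2026.
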